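# A Maxwell–Letac Theorem for Gaussian Tensor Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a real symmetric random tensor of order $p\ge1$ and dimension $N\ge2$ with independent entries, where $(p,N)\ne(1,2)$. We show that if the direction $H/\|H\|_{\mathrm F}$ has a rotation invariant law, then $H$ belongs to the Gaussian orthogonal tensor ensemble, possibly shifted or of variance zero. No moment or density is assumed. This follows from a general theorem: for a random vector with independent coordinates which is not confined to a plane, every one-parameter group of rotations preserving the law of the direction preserves the law of the vector. For the same $(p,N)$, we also list all real forms with independent coefficients whose complex zero set, with multiplicities, is orthogonal invariant in law. Up to a random overall sign they are Gaussian, apart from the multiples of one binary quadratic form with a Cauchy coefficient.

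## 1 Introduction and main results

### 1.1 Characterization of Gaussian distributions by their direction

Two classical theorems recognize a Gaussian vector among the vectors $X\in\mathbb R^d$ with independent coordinates. Maxwell's theorem [6] assumes that $d\geq2$ and that the law of $X$ is rotation invariant. Letac's theorem [5] assumes that $d\ge3$ and that the direction $X/|X|$ is uniform on the sphere. The latter was preceded by results of Kotlarski [4] on ratios and of Zinger and Linnik [11] on normalized samples. It fails in the plane [5, 9]: if $Z_1,Z_2$ are independent standard Gaussians, then $(1/Z_1,1/Z_2)$ has a uniform direction.

Maxwell's theorem survives for much smaller groups of rotations. This was shown by Porter and Rosenzweig [8] for matrices (see also [7]), by Baldi, Marinucci and Varadarajan [1] for a class of representations of compact groups, and by Bonnin [2] for symmetric tensors. All these results assume the invariance of the full law. Bonnin also gives a Letac theorem for tensors, in which the direction is assumed to be uniform on the whole Frobenius sphere.

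Thus one may either shrink the group or forget the norm. We ask whether one may do both.

**Theorem (main).** *Let $p\ge1$, $N\ge2$ and $(p,N)\ne(1,2)$. A real symmetric random tensor of order $p$ and dimension $N$ has*

- *independent entries (up to symmetries),*
- *a direction whose law is invariant under $\mathrm{SO}(N)$,*

*if and only if it belongs to the Gaussian orthogonal tensor ensemble, possibly shifted or of variance zero.*

For $p\geq 2$ the second condition is much weaker than uniformity. The sphere has dimension $\binom{N+p-1}{p}-1$, while the orbits have dimension at most $\binom N2$, and the condition says nothing about the joint law of the normalized trace invariants.

### 1.2 Real symmetric tensors

**Tensors and forms.** Let $\mathcal S^{(p)}(N)$ be the space of real symmetric tensors of order $p$ and dimension $N$, with the norm $\|H\|_{\mathrm F}^2=\sum H_{i_1,\dots,i_p}^2$. We identify $H$ with the form
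$$H(z)=\sum_{i_1,\dots,i_p}H_{i_1,\dots,i_p}z_{i_1}\cdots z_{i_p}.$$
The monomials $e_\alpha=\sqrt{p!/\alpha!}\,z^\alpha$, $|\alpha|=p$, form an orthonormal basis. *Independent entries* means that the entries with $i_1\le\dots\le i_p$, or equivalently the coordinates in this basis, are independent. The *direction* of a vector $x$ is $\hat x=x/|x|$, with $\hat0=0$.

**Rotations.** The group $\mathrm O(N)$ acts isometrically by change of variables. The action of its Lie algebra is spanned by the skew-symmetric operators
$$A_{ab}=z_a\partial_{z_b}-z_b\partial_{z_a},\qquad a\neq b.$$
For a skew-symmetric matrix $A=(a_{jk})$, we call $j,k$ *neighbors* if $a_{jk}\ne0$. The resulting graph of $A_{ab}$ is a disjoint union of paths, each obtained by fixing all exponents other than $\alpha_a,\alpha_b$. The union of these graphs over all $a\neq b$ is connected.

### 1.3 Gaussian tensor ensembles

Put $\mathcal I(z)=(z_1^2+\dots+z_N^2)^{p/2}$ for even $p$, and $\mathcal I=0$ for odd $p$. The tensors fixed by $\mathrm{SO}(N)$ are the multiples of $\mathcal I$. The *Gaussian orthogonal tensor ensemble* $\mathrm{GOTE}(\beta,\gamma)$ is the law with density proportional to
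$$\exp\Big(-\frac{\|H-\beta\mathcal I\|_{\mathrm F}^2}{2p\gamma}\Big),$$
and $\mathrm{GOTE}(\beta,0)$ is the Dirac mass at $\beta\mathcal I$. For $\beta=0$ the associated form is the Kostlan polynomial [3].

Our $\mathcal I$ is the tensor for which $\langle\mathcal I,H\rangle$ is the paired trace of [2]. For even $p\ge4$ its entries differ by multinomial factors from those in [2, Definition 1.1].

### 1.4 Maxwell–Letac theorem

**Theorem 1.1 (main).** *Let $p\ge1$, $N\ge2$, $(p,N)\ne(1,2)$, and let $H\in\mathcal S^{(p)}(N)$ have independent entries. The law of its direction is $\mathrm{SO}(N)$-invariant if and only if $H$ belongs to the $\mathrm{GOTE}(\beta,\gamma)$ for some $\beta\in\mathbb R$, $\gamma\ge0$.*

We deduce this from a result in which the full rotation group of Letac's theorem is replaced by an arbitrary one-parameter subgroup.

**Theorem 1.2.** *Let $X\in\mathbb R^d$ have independent coordinates, and suppose that its support spans a subspace of dimension at least three. Let $A$ be a real skew-symmetric matrix. If the law of $\hat X$ is invariant under $e^{\theta A}$ for all $\theta\in\mathbb R$, then so is the law of $X$. Moreover, every coordinate $X_k$ with $Ae_k\ne0$ is Gaussian or constant.*

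**Corollary 1.3.** *Let $H$ be a hermitian (resp. quaternionic self-dual hermitian) random matrix of size $N\ge2$ whose real coordinates are independent up to symmetries. If the law of its direction is invariant under unitary (resp. unitary symplectic) conjugation, then $H$ has the law of $\beta I+\sigma W$, where $\beta\in\mathbb R$, $\sigma\ge0$ and $W$ belongs to the GUE (resp. GSE).*

We do not treat the hermitian and self-dual tensors of higher order of [2].

Uniqueness theorems of Kotlarski's type do not give Theorem 1.2, because the law of $\hat X$ is not prescribed and $e^{\theta A}X$ is not known to have independent coordinates. We differentiate along the rotation, as in [2, 7], and use Mellin transforms, as in the work on ratios [4, 5]. This leads to a functional equation whose terms have no known common domain of convergence. We first give it a meaning by meromorphic continuation, and then solve it by comparing orthants.

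**Random hypersurfaces.** The complex zero set of a nonzero real form $H$, counted with multiplicities, carries the same information as the line $\mathbb RH$. Forgetting the sign of $H$ in this way produces new solutions, which can all be listed.

**Theorem 1.4.** *Let $p\ge1$, $N\ge2$, $(p,N)\ne(1,2)$, and let $H\in\mathcal S^{(p)}(N)$ be almost surely nonzero with independent entries. The law of $\mathbb RH$ is $\mathrm O(N)$-invariant if and only if one of the following holds:*

1. *$H$ belongs to the $\mathrm{GOTE}(\beta,\gamma)$ for some $\beta\in\mathbb R$, $\gamma\ge0$;*
2. *$H$ is obtained from the $\mathrm{GOTE}(0,\gamma)$, $\gamma>0$, by replacing one entry with a variable, independent of the other entries, whose absolute value has the same law as before;*
3. *$p=N=2$ and $H(z)=c\,(z_1^2+2\xi z_1z_2-z_2^2)$, where $c\ne0$ is constant and $\xi$ is standard Cauchy.*

In the third case the real zero set is a uniformly rotated pair of perpendicular lines.

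## 2 Proof of the Maxwell–Letac theorem

Let $X\in\mathbb R^d$ have independent coordinates. Let $J$ index the nonconstant ones, and put $w=\sum_{k\notin J}X_ke_k$. The support of $X$ is a product, so its linear span is
$$V=\mathbb R^J+\mathbb Rw.\tag{2.1}$$
An orthogonal map preserving the law of $\mathbb RX$ preserves $V$. The $e_j$, $j\in J$, together with $\hat w$ if $w\ne0$, form an orthonormal basis of $V$ in which $X$ still has independent coordinates. It is therefore enough to prove Theorem 1.2 when $V=\mathbb R^d$.

With Section 3 in mind, we work in Sections 2.1 and 2.2 under the following assumption.

**(S)** *$X$ has independent coordinates, its support spans $\mathbb R^d$, and the law of the line $\mathbb RX$ is invariant under $g_\theta=e^{\theta A}$, $\theta\in\mathbb R$, where $A$ is skew-symmetric.*

We speak of the *directional case* when the law of $\hat X$ is also invariant. An index $k$ is *moved* if $Ae_k\ne0$. For $\epsilon\in\{0,1\}$ we write $\bar\epsilon=1-\epsilon$, and a function $h$ has *parity* $\epsilon$ if $h(-x)=(-1)^\epsilon h(x)$.

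When an index $k$ is fixed, $x'$ denotes $x$ with its $k$-th coordinate removed. The generator $L=\sum_{i,j}a_{ij}x_j\partial_i$ then splits as
$$L=\ell(x')\partial_k+L'+x_kD,\qquad \ell(x')=(Ax)_k,\quad D=\sum_{j\neq k}a_{jk}\partial_j,\tag{2.2}$$
where $L'$ involves only $x'$.

### 2.1 Warm-up: Tails, signs and rotations with a fixed coordinate

**Lemma 2.1.** *If $k$ is moved, there is a constant $C$ such that*
$$\mathbb P(|X_k|\le1/r)+\mathbb P(|X_k|\ge r)\le C/r,\qquad r>0.\tag{2.3}$$

*Proof.* We first show that for every $j$ and $c>0$,
$$\mathbb P\big(|\hat X_j|\le\delta,\ |(A\hat X)_j|\ge c\big)=O(\delta).\tag{2.4}$$
For a unit vector $x$, the function $f(\theta)=(g_\theta x)_j$ satisfies $f'(\theta)=(Ag_\theta x)_j$ and $|f''|\le\|A\|^2$. Cut $[0,1]$ into finitely many intervals of length at most $c/(2\|A\|^2)$. If $|f'|\ge c$ somewhere in one of them, then $|f'|\ge c/2$ throughout it, and the part where $|f|\le\delta$ has length at most $4\delta/c$. The event in (2.4) depends only on the line, so averaging over $\theta\in[0,1]$ proves (2.4).

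Since the support spans $\mathbb R^d$, the event $E=\{|X'|\le R,\ |\ell(X')|\ge1/R\}$ has positive probability for some $R$. It is independent of $X_k$.

For large $r$, the event $E\cap\{|X_k|\le1/r\}$ is contained in an event (2.4) with $j=k$, fixed $c$ and $\delta=O(1/r)$. The same holds for $E\cap\{|X_k|\ge r\}$, with $j$ a neighbor of $k$ and $c=|a_{jk}|/2$. Dividing by $\mathbb P(E)$ gives (2.3). ∎

In particular, a moved coordinate is almost surely nonzero, and its Mellin transforms
$$M_k^\epsilon(s)=\mathbb E\big[|X_k|^s\operatorname{sgn}(X_k)^\epsilon\big]$$
are holomorphic in $\Sigma=\{|\operatorname{Re}s|<1\}$. We call a coordinate, or its index, *biased* if its law is not symmetric about zero. For a moved coordinate this means $M_k^1\not\equiv0$.

The next lemma adapts Kotlarski's use of a third variable as a common denominator [4].

**Lemma 2.2.** *Suppose that some index $l$ is not moved. In the directional case, or if $X_l$ is biased, the law of $X$ is invariant under $(g_\theta)$.*

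*Proof.* We may assume $A\ne0$. Let $Y$ be the vector of moved coordinates. Fix $\theta$ and a bounded Borel function $h$ of parity $\epsilon$. By (2.3),
$$\Phi(s)=\mathbb E\big[|Y|^s\big(h(g_\theta\hat Y)-h(\hat Y)\big)\big]$$
is holomorphic in $\Sigma$.

Put $\epsilon'=0$ in the directional case and $\epsilon'=\epsilon$ otherwise. The assumed invariance applies to the function $(|y|/|x_l|)^{\mathrm i\tau}h(\hat y)\operatorname{sgn}(x_l)^{\epsilon'}\mathbf 1_{x_l\ne0}$, and gives
$$\Phi(\mathrm i\tau)\ \mathbb E\big[|X_l|^{-\mathrm i\tau}\operatorname{sgn}(X_l)^{\epsilon'}\mathbf 1_{X_l\ne0}\big]=0,\qquad\tau\in\mathbb R.$$
The second factor is continuous and not identically zero, so $\Phi\equiv0$. By Fourier uniqueness in $\log|Y|$, the vectors $g_\theta Y$ and $Y$ have the same law. The other coordinates are fixed by $g_\theta$ and independent of $Y$. ∎

**Lemma 2.3.** *In the directional case, every moved coordinate takes both signs with positive probability.*

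*Proof.* The cone $K=\{\xi:\langle\xi,X\rangle\ge0\text{ a.s.}\}$ is stable under $(g_\theta)$. It is polyhedral, because the closed convex hull of the support of $X$ is a product of intervals. It contains no line, because the support spans $\mathbb R^d$. Hence $K$ is generated by finitely many extreme rays, and the connected group $(g_\theta)$ fixes each of them. So $A$ vanishes on $K$, and $\pm e_k\notin K$ when $k$ is moved. ∎

### 2.2 Proof of the theorem for one-parameter groups

The proof uses two intermediate results, which are established afterwards.

**Proposition 2.4.** *Suppose that $d\ge3$ and that all indices are moved.*

*(a) In the directional case, every $M_k^\epsilon$ extends meromorphically to $|\operatorname{Re}s|<2$.*

*(b) Whenever these extensions exist, the identity of meromorphic functions*
$$\sum_{i\ne j}a_{ij}\,s_iM_i^{\bar\epsilon_i}(s_i-1)\,M_j^{\bar\epsilon_j}(s_j+1)\prod_{l\ne i,j}M_l^{\epsilon_l}(s_l)=0\tag{2.5}$$
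*holds on $\{s\in\Sigma^d:\sum s_l=0\}$ for every $(\epsilon_l)$ with even sum. In the directional case it holds for every $(\epsilon_l)$.*

The second result is a Mellin form of Stein's equation for the Gaussian law.

**Lemma 2.5.** *Let $Z$ be a real random variable satisfying (2.3) whose transforms $M^0,M^1$ extend meromorphically to $|\operatorname{Re}s|<2$.*

*(a) If $M^0(s+1)=\beta M^1(s)+sP(s)M^0(s-1)$ on $\Sigma$, for a constant $\beta$ and a polynomial $P$, then $Z$ has moments of all orders and the identity holds for $\operatorname{Re}s>0$.*

*(b) Suppose that for real $\beta_0,\beta_1$ and real $\gamma\ne0$,*
$$M^{\bar\epsilon}(s+1)=\beta_\epsilon M^\epsilon(s)+\gamma sM^{\bar\epsilon}(s-1),\qquad\epsilon=0,1.$$
*Then $\gamma>0$, and $Z$ has a density $e^{-x^2/2\gamma}\big(f^0(|x|)+\operatorname{sgn}(x)f^1(|x|)\big)$, where $\gamma(f^{\bar\epsilon})'=\beta_\epsilon f^\epsilon$ on $(0,\infty)$.*

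*Proof of Theorem 1.2.* We assume (S), $d\ge3$ and $A\ne0$. If exactly two indices are moved, Lemma 2.2 shows that $X$ is invariant, and Maxwell's theorem in the plane shows that these two coordinates are Gaussian. Otherwise at least three indices are moved. The vector of moved coordinates then satisfies the hypotheses of the theorem, and it suffices to treat this vector. So we assume that all indices are moved.

**The equation on each orthant.** The one-sided transforms $M_k^\pm=(M_k^0\pm M_k^1)/2$ are positive on $(-1,1)$ by Lemma 2.3. Define the meromorphic functions on $\Sigma$
$$u_k^\pm(s)=\pm\frac{M_k^\pm(s+1)}{M_k^\pm(s)},\qquad v_k^\pm(s)=\pm\frac{sM_k^\pm(s-1)}{M_k^\pm(s)}.$$
They are real on the real axis. Given $\sigma\in\{\pm1\}^d$, multiply (2.5) by $\prod_l\sigma_l^{\epsilon_l}$, average over $(\epsilon_l)$, and divide by $\prod_lM_l^{\sigma_l}(s_l)$. We obtain
$$\sum_{i,j}a_{ij}\,v_i^{\sigma_i}(s_i)\,u_j^{\sigma_j}(s_j)=0\qquad\text{when }\sum_ls_l=0.\tag{2.6}$$

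**Comparing orthants.** Put $\Delta u_k=u_k^+-u_k^-$ and $\Delta v_k=v_k^+-v_k^-$. Neither vanishes identically, since $\Delta u_k>0$ on $(-1,0)$ and $\Delta v_k>0$ on $(0,1)$. Subtracting the equations (2.6) for the two values of $\sigma_i$ gives
$$\sum_ja_{ij}\big(\Delta v_i(s_i)\,u_j^{\sigma_j}(s_j)-\Delta u_i(s_i)\,v_j^{\sigma_j}(s_j)\big)=0.\tag{2.7}$$
Subtracting again for a neighbor $j$ of $i$ gives
$$\frac{\Delta u_i(s_i)}{\Delta v_i(s_i)}=\frac{\Delta u_j(s_j)}{\Delta v_j(s_j)}.$$
As $d\ge3$, the variables $s_i$ and $s_j$ vary independently. Therefore $\Delta u_k=\gamma_k\Delta v_k$ for real constants $\gamma_k\ne0$, which are equal at neighboring indices. Equation (2.7) becomes
$$\sum_ja_{ij}\big(u_j^{\sigma_j}-\gamma_jv_j^{\sigma_j}\big)(s_j)=0.$$
The variable $s_i$ has disappeared, so the remaining variables are unconstrained, as are the signs. Since every index has a neighbor, there is a vector $b\in\mathbb R^d$ with
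$$u_k^\pm-\gamma_kv_k^\pm=b_k\quad\text{for all }k,\qquad Ab=0.$$

**Identification of the law.** Clearing denominators and taking the sum and difference of the two relations for $k$ gives the hypothesis of Lemma 2.5(b), with $\beta_0=\beta_1=b_k$. Hence $f^0\pm f^1$ is proportional to $e^{\pm b_kx/\gamma_k}$. The density of $X$ is therefore $c(x)n(x)$, where
$$n(x)=\exp\Big(-\sum_k\frac{(x_k-b_k)^2}{2\gamma_k}\Big),\qquad c(x)=\prod_kc_k^{\operatorname{sgn}x_k},$$
for some constants $c_k^+,c_k^->0$.

The function $n$ is invariant under $(g_\theta)$, because $Ab=0$ and $A$ commutes with $\operatorname{diag}(\gamma_k)$. The density of $\hat X$ is thus $c$ times a positive invariant function, so $c\circ g_\theta=c$ almost everywhere.

Choose $x$ with $x_k=0$, all other coordinates nonzero, and $(Ax)_k\ne0$. For small $\theta\neq0$, the points $g_\theta x$ and $g_{-\theta}x$ lie in open orthants differing only in the $k$-th sign. As $c$ is constant near each of them, $c_k^+=c_k^-$. The density of $X$ is thus proportional to $n$. ∎

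For Proposition 2.4(a) we use the following criterion, in the notation (2.2). Here $\mathbb R^*=\mathbb R\setminus\{0\}$.

**Lemma 2.6.** *Suppose that $d\ge3$ and that all indices are moved, and fix $k$ and $\epsilon$. Suppose that $\psi_1,\psi_2\in C_c^\infty((\mathbb R^*)^{d-1})$ satisfy*
$$\mathbb E(\ell\psi_1)(X')\ne0,\qquad\mathbb E(D\psi_2)(X')\ne0.$$
*Outside the directional case, suppose also that they have parity $\bar\epsilon$. Then $M_k^\epsilon$ extends meromorphically to $|\operatorname{Re}s|<2$.*

*Proof.* For $\varphi\in C_c^\infty(\mathbb R^*)$ and $\psi\in C_c^\infty((\mathbb R^*)^{d-1})$, put
$$T_{\varphi,\psi}(r)=\int_0^\infty\mathbb E\varphi(\lambda X_k/r)\ \mathbb E\psi(\lambda X')\,\frac{d\lambda}\lambda,\qquad r>0.$$
Let $\omega(r)=\min(r,1/r)$. By (2.3), $\mathbb E|\varphi(\lambda X_k)|\le C\omega(\lambda)$. Since $X'$ has at least two independent coordinates, $\mathbb E|\psi(\lambda X')|\le C\omega(\lambda)^2$. The inequality $\omega(\lambda/r)\omega(\lambda)\le\omega(r)$ then gives $|T_{\varphi,\psi}(r)|\le C\omega(r)$.

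If $\varphi$ has parity $\epsilon$, Fubini's theorem gives, for $s\in\Sigma$,
$$\int_0^\infty T_{\varphi,\psi}(r)r^{s-1}dr=M_k^\epsilon(s)\int_0^\infty\varphi(y)y^{-s-1}dy\int_0^\infty\mathbb E\psi(\lambda X')\lambda^{s-1}d\lambda.\tag{2.8}$$
The last two integrals are holomorphic for $|\operatorname{Re}s|<2$. By Mellin uniqueness, they do not vanish identically if $\varphi\ne0$ and $\mathbb E\psi(X')\ne0$.

Now let $F$ be smooth and positively homogeneous of degree zero on $\mathbb R^d\setminus\{0\}$. Outside the directional case, let it also be even. Differentiating $\mathbb EF(g_\theta X)$ at $\theta=0$ gives
$$\mathbb E\,LF(X)=0.\tag{2.9}$$
Take $\varphi\ne0$ of parity $\bar\epsilon$, $\psi\in\{\psi_1,\psi_2\}$, and $F(x)=\int_0^\infty\varphi(\lambda x_k/r)\psi(\lambda x')\,d\lambda/\lambda$. As $L$ commutes with dilations, (2.2) and (2.9) give
$$r^{-1}T_{\varphi',\ell\psi}(r)+T_{\varphi,L'\psi}(r)+r\,T_{\tilde\varphi,D\psi}(r)=0,\qquad\tilde\varphi(y)=y\varphi(y).\tag{2.10}$$
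All three functions $T$ are $O(\omega)$. So (2.10) improves two of these bounds:
$$T_{\varphi',\ell\psi}(r)=O(r^2)\quad(r\to0),\qquad T_{\tilde\varphi,D\psi}(r)=O(r^{-2})\quad(r\to\infty).$$
The left side of (2.8) is therefore holomorphic in $-2<\operatorname{Re}s<1$ for the pair $(\varphi',\ell\psi_1)$, and in $-1<\operatorname{Re}s<2$ for the pair $(\tilde\varphi,D\psi_2)$. Both $\varphi'$ and $\tilde\varphi$ are nonzero and have parity $\epsilon$. Dividing in (2.8) extends $M_k^\epsilon$ to both strips. ∎

*Proof of Proposition 2.4.* (a) The variable $\ell(X')$ is not almost surely zero, so we may take for $\psi_1$ the product of $\ell$ with a suitable nonnegative bump function.

To find $\psi_2$, let $a=(a_{jk})_{j\ne k}\ne0$, and choose an open orthant $O\subset\mathbb R^{d-1}$ with $O+\mathbb R_+a\subset O$. By Lemma 2.3 there is $\psi\in C_c^\infty(O)$ with $\mathbb E\psi(X')>0$. The function $r\mapsto\mathbb E\psi(X'-ra)$ tends to zero at $+\infty$, so it has a nonzero derivative at some $r>0$. Take $\psi_2=\psi(\cdot-ra)$ and apply Lemma 2.6.

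(b) Let $\Pi=\{\tau\in\mathbb R^d:\sum\tau_l=0\}$ and $\chi\in C_c^\infty(\Pi)$. Then $G(y)=\int_\Pi\chi(\tau)e^{\mathrm i\langle\tau,y\rangle}d\tau$ is a Schwartz function on $\mathbb R^d/\mathbb R(1,\dots,1)$. Put $S(x)=\prod_l\operatorname{sgn}(x_l)^{\epsilon_l}$ and $y(x)=(\log|x_l|)_l$. We claim that
$$\sum_{i\ne j}a_{ij}\,\mathbb E\Big[\frac{X_j}{X_i}S(X)\,\partial_iG(y(X))\Big]=0.\tag{2.11}$$

Multiply $G$ by $\zeta(y/n)$, where $\zeta$ is a smooth compactly supported function on the quotient, equal to $1$ near $0$. For the resulting function $G_n$, (2.11) is (2.9) with $F=S\cdot(G_n\circ y)$. Uniformly in $n\geq1$, the $(i,j)$ integrand is bounded by a constant times
$$(1+R)(1+|\log R|)^{-3},\qquad R=|X_j/X_i|.$$
This variable is integrable, since (2.3) and independence give $\mathbb P(R\ge r)\le C(1+\log r)/r$ for $r\ge1$. Dominated convergence proves (2.11).

The same bound allows us to insert a factor $R^{-\eta}$ in the $(i,j)$ expectation and let $\eta\downarrow0$. For $0<\eta<1$, Fubini's theorem shows that the modified expectation equals
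$$\int_\Pi\chi(\tau)\,\mathrm i\tau_i\,M_i^{\bar\epsilon_i}(\mathrm i\tau_i-1+\eta)\,M_j^{\bar\epsilon_j}(\mathrm i\tau_j+1-\eta)\prod_{l\ne i,j}M_l^{\epsilon_l}(\mathrm i\tau_l)\,d\tau.$$
Take $\chi$ supported in the dense open set where no point $\mathrm i\tau_l\pm1$ is a pole. Then the limit passes under the integral. As $\chi$ is arbitrary, (2.5) holds on an open subset of $\mathrm i\Pi$, and the identity theorem finishes the proof. ∎

*Proof of Lemma 2.5.* (a) Suppose that $\sigma_*=\sup\{\sigma:\mathbb E|Z|^\sigma<\infty\}$ is finite. By (2.3), $\sigma_*\ge1$. Landau's theorem [10, Chapter II, §5] says that the Laplace transform of a positive measure is singular at its abscissa of convergence. So $M^0$ has no holomorphic extension near $\sigma_*$.

However, the right side of the assumed identity is holomorphic near $s=\sigma_*-1$. This is clear if $\sigma_*>1$, and in that case the identity persists on $0<\operatorname{Re}s<\sigma_*-1$. If $\sigma_*=1$, then (2.3) gives $M^0(s-1)=O(1/s)$ as $s\downarrow0$, so the meromorphic function $sM^0(s-1)$ is regular at $0$. This contradiction shows that $\sigma_*=\infty$. The identity then extends by analyticity.

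(b) By (a), both identities hold for $\operatorname{Re}s>0$, with convergent integrals. Let $\mu^\epsilon$ be the signed measure on $(0,\infty)$ with $\int x^sd\mu^\epsilon=M^\epsilon(s)$. Every $\psi\in C_c^\infty(0,\infty)$ is an integral of the powers $x^s$, $\operatorname{Re}s=1$, against a rapidly decreasing weight. Hence
$$\int(x\psi-\gamma\psi')\,d\mu^{\bar\epsilon}=\beta_\epsilon\int\psi\,d\mu^\epsilon.$$
The distributions $f^\epsilon=\frac12e^{x^2/2\gamma}\mu^\epsilon$ thus satisfy $\gamma(f^{\bar\epsilon})'=\beta_\epsilon f^\epsilon$, so they are classical solutions of this system. As $Z$ has no atom at zero, it has the stated density. Finally, $f^0$ is a nonzero exponential polynomial, so integrability forces $\gamma>0$. ∎

### 2.3 Proof of the main theorem

We first determine the possible spans (2.1).

**Lemma 2.7.** *Let $N\geq2$ and let $H\in\mathcal S^{(p)}(N)$ be nondeterministic with independent entries. If the span $V$ of its support is stable under $\mathrm{SO}(N)$, then either $V=\mathcal S^{(p)}(N)$, or $p=N=2$ and $H_{11}=-H_{22}$ is a nonzero constant.*

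*Proof.* Suppose that $V$ is proper. By the connectedness noted in Section 1.2, no proper nonzero coordinate subspace is stable. Hence $w$ has at least two nonzero coordinates, and $A_{ab}e_j\notin\mathbb R^J$ for some $j\in J$ and some $a,b$. The vector $A_{ab}e_j\in V$ has at most two nonzero coordinates. It is therefore proportional to $w$, and $w$ has exactly two. The monomials belonging to $V$ are exactly those indexed by $J$.

Signed permutation matrices of determinant one thus preserve $\mathbb R^J$, and also its orthogonal complement $\mathbb Rw$ in $V$. The two multi-indices occurring in $w$ therefore form a set stable under all permutations of the variables. At least one of them is nonconstant, and its orbit has at least $N$ elements. So $N=2$.

Number the monomials $0,\dots,p$ along their path, so that $w$ is supported on $\{j-1,j+1\}$. Suppose $j\ge2$. Then $A_{12}w\in V$ forces $j-2\in J$. But $A_{12}e_{j-2}\in V$ involves $e_{j-1}$ and not $e_{j+1}$, which is impossible. Thus $j=1$, and symmetrically $j=p-1$. So $p=2$ and $w$ is proportional to $z_1^2-z_2^2$. ∎

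*Proof of Theorem 1.1.* The GOTE has an invariant direction. Conversely, let $H$ have an invariant direction. If $H$ is deterministic, it is fixed by $\mathrm{SO}(N)$, so $H=\beta\mathcal I$. The exceptional case of Lemma 2.7 cannot occur, since a quarter turn would reverse the sign of $H_{11}$.

We may thus assume that the support spans $\mathcal S^{(p)}(N)$, which has dimension at least three. Every index is moved by some $A_{ab}$. By Theorem 1.2, $H$ is Gaussian and $\mathrm{SO}(N)$-invariant, so its mean is a multiple of $\mathcal I$. Its covariance is diagonal in the basis $(e_\alpha)$ and commutes with every $A_{ab}$. Neighbors therefore have equal variances, and the covariance is scalar by connectedness. ∎

**Unitary and symplectic cases.** We prove Corollary 1.3. The space of matrices is the sum of $\mathbb RI$ and the traceless part, which is irreducible of dimension at least three. A deterministic $H$ is scalar. Otherwise $V$ contains a coordinate vector, which is not a scalar matrix, so $V$ contains the traceless part.

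No coordinate vector is fixed by the group, so Theorem 1.2 shows that $H$ is Gaussian and invariant. Its mean is scalar, and by Schur's lemma its covariance has the form $\gamma\,\mathrm{Id}+\kappa\,I\otimes I$. Independence of $H_{11}$ and $H_{22}$ gives $\kappa=0$. ∎

## 3 Complete list of invariant hypersurfaces

We now prove Theorem 1.4. Write $\pm H$ for $H$ multiplied by an independent uniform sign.

The three listed families have invariant lines. This is clear for the first. For the second, $\pm H$ belongs to the centered GOTE. For the third, $\mathbb RH$ is a uniform line in the plane of traceless forms.

### 3.1 General case

Suppose that $\mathbb RH$ is invariant. A deterministic $H$ spans a line stable under the connected group $\mathrm{SO}(N)$, so $H=\beta\mathcal I$. In the exceptional case of Lemma 2.7, the line must be uniform in the traceless plane, which is case 3.

We may therefore assume that the coordinate vector $X$ of $H$ satisfies (S) for every $A_{ab}$, with $d\ge3$. All coordinates satisfy (2.3). Let $B$ be the set of biased indices.

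If $|B|\le1$, then $\pm H$ has independent entries and an invariant direction. By Theorem 1.1 it belongs to the centered GOTE, which is case 2. From now on $|B|\ge2$, and we show that case 1 holds.

**Biased indices are never neighbors.** Let $j,j'\in B$ be distinct and let $l$ be a third index. The function
$$\operatorname{sgn}(x_jx_{j'})\,|x_j|^{\mathrm i\tau}|x_{j'}|^{\mathrm i\tau'}|x_l|^{-\mathrm i\tau-\mathrm i\tau'}$$
depends only on the line. Its expectation $M_j^1(\mathrm i\tau)M_{j'}^1(\mathrm i\tau')M_l^0(-\mathrm i\tau-\mathrm i\tau')$ is a product of nonzero analytic functions. If $j,j'$ were neighbors for $A_{ab}$, the reflection $z_a\mapsto-z_a$ would change the sign of the function, and the expectation would vanish identically.

**Additional rotations.** Let $A=A_{ab}$ and $k\notin B$. The orthogonal maps of $\mathbb R^d$ preserving the law of $\mathbb RX$ form a closed group, which contains the reflection $R_k$ in the $k$-th coordinate. Its Lie algebra therefore contains
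$$A^{(k)}=\tfrac12(A-R_kAR_k),$$
the matrix which retains only the $k$-th row and column of $A$. This matrix moves only $k$ and its neighbors, of which there are at most two.

Suppose that $k$ has a neighbor and that some biased index is not a neighbor of $k$. Lemma 2.2 shows that the law of $X$ is invariant under $e^{\theta A^{(k)}}$. By Theorem 1.2, and by invariance of the covariance and the mean of the moved coordinates,
$$X_k\text{ and its neighbors are Gaussian with equal variances, and }\ \sum_{j:\,a_{kj}\neq0}a_{kj}\mathbb EX_j=0.\tag{3.1}$$

**At least three biased indices.** Here (3.1) applies to every $A=A_{ab}$ and every $k\notin B$ having a neighbor. Each edge has an endpoint outside $B$, so $X$ is Gaussian with scalar covariance. We have $(A\,\mathbb EX)_k=0$ for $k\notin B$ by (3.1), and for $k\in B$ because the neighbors of $k$ are centered. The mean is thus invariant, and $H$ belongs to the GOTE.

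**Two biased indices.** Let $B=\{j,j'\}$. If, for some $A_{ab}$, an index $k$ were a neighbor of $j$ but not of $j'$, then (3.1) would make $X_j$ a centered Gaussian, although it is biased. So $j$ and $j'$ have the same neighbors for every $A_{ab}$.

Consequently every nontrivial path containing $j$ has exactly three vertices, with ends $j$ and $j'$. One such path shows that the two monomials are $z_a^2m$ and $z_b^2m$, with $m$ free of $z_a,z_b$. If there were a third variable $z_c$, the path of $A_{ac}$ through $j$ would be nontrivial and would miss $j'$. Hence $p=N=2$.

### 3.2 Binary quadratic forms

It remains to treat $X=(H_{11},H_{22},\sqrt2H_{12})$, with $X_1,X_2$ biased and $X_3$ symmetric. After rescaling $\theta$,
$$L=x_3(\partial_1-\partial_2)+(x_2-x_1)\partial_3.$$

**The functional equation.** We check the hypothesis of Lemma 2.6. For $k=1$ we have $\ell=x_3$ and $D=-\partial_3$. Use products $h_2(x_2)h_3(x_3)$, with $h_2$ of parity $\epsilon$ and $h_3$ odd. We can arrange $\mathbb Eh_2(X_2)\ne0$ because $X_2$ is biased. We can also arrange either of $\mathbb E[X_3h_3(X_3)]\ne0$ and $\mathbb Eh_3'(X_3)\ne0$, the latter because the law of $|X_3|$ is not a multiple of Lebesgue measure. The case $k=2$ is the same.

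For $k=3$ only $\epsilon=0$ matters, since $M_3^1=0$. Take for $\psi_1$ the product of $\ell$ with a suitable even nonnegative bump function. Then $T_{\varphi',\ell\psi_1}\not\equiv0$ by (2.8). As $L'=0$, (2.10) gives $T_{\tilde\varphi,D\psi_1}\not\equiv0$, so a dilate of $\psi_1$ serves as $\psi_2$.

All the transforms therefore extend. For $k=1,2$ define
$$u_k^\epsilon(s)=\frac{M_k^{\bar\epsilon}(s+1)}{M_k^\epsilon(s)},\qquad v_k^\epsilon(s)=\frac{sM_k^{\bar\epsilon}(s-1)}{M_k^\epsilon(s)},\qquad q(-s)=\frac{M_3^0(s+1)}{sM_3^0(s-1)}.$$
Equation (2.5) with parities $(\epsilon,\bar\epsilon,1)$ reads
$$u_1^\epsilon(s)-u_2^{\bar\epsilon}(t)=q(s+t)\big(v_1^\epsilon(s)-v_2^{\bar\epsilon}(t)\big),\qquad\epsilon=0,1.\tag{3.2}$$
The definitions also give, for $0<\operatorname{Re}s<1$,
$$u_k^\epsilon(s-1)\,v_k^{\bar\epsilon}(s)=s.\tag{3.3}$$

**Lemma 3.1.** *The function $q$ is constant.*

*Proof.* Suppose it is not. Write $f=v_1^\epsilon(s)$ and $h=-v_2^{\bar\epsilon}(t)$. Applying $\partial_s\partial_t$ to (3.2) gives $q''(f+h)+q'(f'+h')=0$. Unless both $f$ and $h$ are constant, the ratio $(f'+h')/(f+h)$ is therefore a function of $s+t$.

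If exactly one of $f,h$ is constant, this ratio also depends on only one of $s,t$, so it is constant. If neither is, applying $\partial_s-\partial_t$ to the ratio gives
$$(f''-h'')(f+h)=f'^2-h'^2,$$
and applying $\partial_s\partial_t$ to this gives $f'''h'=f'h'''$. In every case, each of $f,h$ solves an equation $y'''=\kappa y'$ with $\kappa$ constant. The same argument with $1/q$ applies to the $u_k^\epsilon$.

All eight functions $u_k^\epsilon,v_k^\epsilon$ thus extend to entire functions, each polynomial or periodic. One factor in (3.3) has exactly one zero, which is simple. It cannot be periodic, so it has degree one. Hence each pair $(u_k^\epsilon,v_k^{\bar\epsilon})$ has one of the forms
$$(C,\ s/C)\qquad\text{or}\qquad(C(s+1),\ 1/C),\qquad C\ne0.\tag{3.4}$$

Apply $\partial_s-\partial_t$ to (3.2). Since $q$ is nonconstant, $u_1^\epsilon$ and $u_2^{\bar\epsilon}$ have opposite slopes, and so do $v_1^\epsilon$ and $v_2^{\bar\epsilon}$. A pair (3.4) is determined by its two slopes, so $u_2^{\bar\epsilon}=-u_1^\epsilon$ and $v_2^{\bar\epsilon}=-v_1^\epsilon$. Taking $t=s$ gives $u_1^\epsilon(s)=q(2s)v_1^\epsilon(s)$. In particular $u_1^\epsilon$ and $v_1^\epsilon$ are not both constant. It follows that all four pairs have the first form in (3.4), or all have the second.

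In the first case, $M_k^{\bar\epsilon}(s+1)=C_\epsilon M_k^\epsilon(s)$ for $-1<\operatorname{Re}s<0$ and $k=1,2$, with constants depending on $k$. The corresponding measures on $(0,\infty)$ satisfy $x\mu^{\bar\epsilon}=C_\epsilon\mu^\epsilon$, whence $x^2\mu^0=C_0C_1\mu^0$. So $|X_1|$ and $|X_2|$ are constant, and $X_2^2=cX_1^2$ for some $c$. By invariance, this homogeneous relation holds almost surely along the orbit $g_\theta X$. Differentiating gives $X_3(X_2+cX_1)=0$. As $X_3\ne0$ almost surely, the support cannot span $\mathbb R^3$, a contradiction.

In the second case $q(2s)$ is proportional to $s+1$, so for some constant $\kappa$,
$$M_3^0(s+1)=\kappa\,s(2-s)M_3^0(s-1).$$
By Lemma 2.5(a) we may set $s=2$. This gives $\mathbb E|X_3|^3=0$, again a contradiction. ∎

*End of the proof of Theorem 1.4.* Write $q=\gamma$. By Lemma 2.5(b), $\gamma>0$ and $X_3\sim\mathcal N(0,\gamma)$. Separating variables in (3.2) gives real constants $\beta_0,\beta_1$ with
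$$u_1^\epsilon-\gamma v_1^\epsilon=\beta_\epsilon=u_2^{\bar\epsilon}-\gamma v_2^{\bar\epsilon}.$$
So $X_1,X_2$ have densities as in Lemma 2.5(b), with
$$\gamma(f_1^{\bar\epsilon})'=\beta_\epsilon f_1^\epsilon,\qquad\gamma(f_2^\epsilon)'=\beta_\epsilon f_2^{\bar\epsilon}.\tag{3.5}$$

The direction of $\pm X$ is invariant. Its density at a unit vector $x$ is proportional to
$$\int_0^\infty\Big[f_1^0(r|x_1|)f_2^0(r|x_2|)+\operatorname{sgn}(x_1x_2)f_1^1(r|x_1|)f_2^1(r|x_2|)\Big]e^{-r^2/2\gamma}r^2\,dr.$$
Take $x_1=0$ and $x_2x_3\ne0$. Comparing the density at $g_\theta x$ and $g_{-\theta}x$ and letting $\theta\to0$ yields
$$f_1^1(0+)\int_0^\infty f_2^1(y)\,e^{-y^2/(2\gamma x_2^2)}y^2\,dy=0,\qquad0<|x_2|<1.$$
Since $X_2$ is biased, uniqueness of the Laplace transform shows that the integral does not vanish identically. Thus $f_1^1(0+)=0$, and likewise $f_2^1(0+)=0$.

As neither $f_1^1$ nor $f_2^1$ is zero, (3.5) now forces $\beta_0\beta_1\ne0$. With $\rho^2=\beta_0\beta_1$, its solutions are
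$$f_k^0(x)=c_k\cosh\frac{\rho x}\gamma,\qquad f_1^1(x)=c_1\frac{\beta_0}\rho\sinh\frac{\rho x}\gamma,\qquad f_2^1(x)=c_2\frac{\beta_1}\rho\sinh\frac{\rho x}\gamma.$$
Nonnegativity of the densities means $|f_k^1|\le f_k^0$. This first forces $\rho$ to be real, and then, as $x\to\infty$, gives $|\beta_0|,|\beta_1|\le|\rho|$. Since $\beta_0\beta_1=\rho^2$, we get $\beta_0=\beta_1$. Both $X_1$ and $X_2$ therefore have law $\mathcal N(\beta_0,\gamma)$, and $H$ belongs to the GOTE. ∎
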